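# A direct sum theorem for sparse coding: recovery up to low rank when sparsity and dictionary size are misspecified

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniqueness theorems for sparse coding usually assume that the learner knows the true sparsity $k$. We study arbitrary learned dictionaries $B$, with $m'$ columns, used at another sparsity $k'$. Our main result is a direct sum theorem. Modulo one subspace of dimension $o(m')$, coding a single random feature in $B$ costs on average at most $1/k$ times as much as coding a sum of $k$ independent ones, up to $o(1)$, when $k=o(m')$. The cost is the truncated $\ell_0$-penalized squared error, and neither $B$ nor the feature distribution is restricted.

Consequently, if $B$ approximates all $k$-sparse combinations of a dictionary $A$ and $k'/k$ stays below a constant less than $s+1$, then $A$ is $B$ times a matrix with $s$-sparse columns, plus a low-rank term, plus an error proportional to the noise. The threshold $s+1$ is sharp. Without noise, and for $k'=(1+\gamma)k<2k$, the rank is at most $k(m'/k)^\gamma$ up to logarithms. This exponent is optimal when $1/\gamma$ is an integer. All conclusions are informative only when the rank bound is below the signal dimension.

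## I. Introduction

Sparse coding explains each signal in a dataset as a combination of a few features from a dictionary. Since the work of Olshausen and Field on natural images [1], learned features have been read as properties of the data, most recently in sparse autoencoders for language models. Yet the number of features and the number active in each signal are both chosen by the experimenter. Experiments show that a wrong sparsity level produces mixtures of the true features [2]. We ask what survives such a choice.

**Problem 1.** *Signals $A\mathbf x$ are generated by $A\in\mathbb R^{n\times m}$ from $k$-sparse codes $\mathbf x$. Some $B\in\mathbb R^{n\times m'}$ approximates them with $k'$-sparse codes. How are $A$ and $B$ related?*

For $k'=k$ and $m'=m$, the answer is classical. Suppose that $A$ satisfies the *spark condition* (every $2k$ columns are independent) and that the codes are diverse enough. Then exact reconstruction forces $A=BPD$ for a permutation $P$ and an invertible diagonal $D$ [3]–[5]. Our starting point is the work of Garfinkle and Hillar [6], who made this statement stable under noise and extended it to certain $m'>m$. They match the $k$-dimensional subspaces spanned by the two dictionaries and intersect them to isolate columns. Later results on sample size [7] and on sparse autoencoders [8] also take $k'=k$. Another line of work identifies the optimizer of a particular criterion, such as sparsity [9] or $\ell_1$ norm plus volume [10].

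The closest result we know for $k'\ne k$ is due to Peng, Kleinberg, and Garg [11, Thm. 1]. They assume exact reconstruction of rich data and a lower restricted isometry bound on both dictionaries, and show that $k'<2k$ forces $m'\ge m$. Their guarantees for inexact reconstruction assume $k'=k$.

One surplus coefficient already destroys uniqueness. The dictionary

$$B=(A_1,\;A_2+tA_1,\;\dots,\;A_m+tA_1)$$

codes every $A\mathbf x$ with $k+1$ columns, yet for large $t$ all its columns point almost along $A_1$. Still, $A-B$ has rank one. Surplus coefficients can also be spent on splitting each feature into $s$ pieces, which takes $k'=sk$.

We prove that, within explicit rank bounds, these are the only two ambiguities. Surplus coefficients can describe a subspace shared by all signals, or they can be divided among individual features. We measure this with the usual objective of sparse coding.

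Write $\mathcal A_S$ and $\mathcal B_J$ for the spans of the columns indexed by $S$ and $J$. Let $d(\mathbf v,V)$ be the Euclidean distance to a subspace $V$, and $\Pi_V$ the orthogonal projection onto it.

**Definition 1.** Fix $B$ and $\lambda\ge0$. The *cost* of $\mathbf v$ modulo a subspace $U$ is

$$\ell(\mathbf v\mid U):=\min_{J\subseteq[m']}\Big\{|J|+\frac{d(\mathbf v,U+\mathcal B_J)^2}{\lambda}\Big\}.$$

For $\lambda=0$, the quotient is $0$ if the distance is zero and $\infty$ otherwise. We set $\ell(\mathbf v):=\ell(\mathbf v\mid\{0\})$, the minimum of $\|\mathbf x'\|_0+|\mathbf v-B\mathbf x'|_2^2/\lambda$ over all codes $\mathbf x'$.

Sec. II states the results. Sec. III derives the main theorem from two lemmas, and Sec. IV discusses what remains open. The lemmas are proved in Appendix A and the other results in Appendix B.

## II. Results

Throughout, $s\ge1$ is an integer, $1\le k\le m$, logarithms are natural, and $\|\cdot\|_2$ is the operator norm.

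**Theorem 1 (Direct sum).** *Let $\mathbf z_1,\dots,\mathbf z_k\in\mathbb R^n$ be random vectors with common law $\mu$, whose joint law $\nu$ has relative entropy $\mathrm{KL}(\nu\,\|\,\mu^k)\le\kappa k$. Put $\mathbf y=\mathbf z_1+\dots+\mathbf z_k$. For every $B\in\mathbb R^{n\times m'}$, $\lambda\ge0$, and $k<\rho\le m'$, there is a subspace $U$ with $\dim U\le\rho$ such that*

$$\mathbb E\min\{s,\ell(\mathbf z_1\mid U)\}\le\frac1k\,\mathbb E\min\{sk,\ell(\mathbf y)\}+\delta,\tag{1}$$

*where*

$$\delta=6s^2\,\frac{4+\kappa+\log(m'/\rho)}{\log(\rho/k)}.$$

Independent features have $\kappa=0$. For bounded $s$ and $\kappa$, with $n\le m'=O(n)$ and $k=o(n)$, the choice $\rho=n/\log(n/k)$ gives $\dim U=o(n)$ and $\delta\to0$. The matrix $B$ may be arbitrarily ill-conditioned, the features may be discrete, and the reconstruction error may be a constant fraction of the signal.

The factor $1/k$ is the right one. For independent symmetric features, adding their individual codes gives $\mathbb E\,\ell(\mathbf y\mid U)\le k\,\mathbb E\,\ell(\mathbf z_1\mid U)$.

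Thm. 1 answers Prob. 1 for every bounded ratio $k'/k$.

**Theorem 2.** *Let $0<\tau\le1$ and $k'\le(s+1-\tau)k$. Suppose that for every $k$-sparse $\mathbf x$ there is a $k'$-sparse $\mathbf x'$ with $|A\mathbf x-B\mathbf x'|_2\le\varepsilon|\mathbf x|_2$. Then*

$$A=BC+L+E,$$

*where the columns of $C$ are $s$-sparse, the columns of $E$ have norm at most $2\varepsilon\sqrt{(s+1)/\tau}$, and*

$$\operatorname{rank}L=O_{s,\tau}\Big(k^{c}\,m'^{\,1-c}\log\frac{em}{k}\Big),\qquad c=\frac{\tau}{48(s+1)^2}.$$

Neither matrix needs a spark condition. The stability constant does not depend on $A$ or $k$, whereas that of [6] depends on restricted lower bounds and on angles between subspaces. The price is the term $L$, which the example in Sec. I makes unavoidable once $k'>k$.

Without noise, we obtain a much smaller rank.

**Theorem 3.** *Let $k'=(1+\gamma)k\le m'$ with $0\le\gamma<s$. Suppose that every $k$ columns of $A$ lie in the span of some $k'$ columns of $B$. Then $A=BC+L$, where the columns of $C$ are $s$-sparse and*

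$$\operatorname{rank}L=O_s\Big(k\Big(\frac{m'}k\Big)^{\theta}\log^2\frac{em'}k\,\log\frac{em}k\Big),\qquad\theta=\frac{s\gamma}{s+(s-1)\gamma}.$$

For $s=1$ we have $\theta=\gamma$, so the result also covers highly overcomplete dictionaries. For instance, if $\gamma\le1/\log(em'/k)$, the rank is $k$ up to logarithmic factors. The hypothesis can be enforced by finitely many samples. By the pigeonhole argument of [5], [6], it holds if $B$ exactly reproduces, at sparsity $k'$, the signals of $(k-1)\binom{m'}{k'}+1$ codes in general linear position on each support.

A spark condition on $A$ alone restores the familiar form of uniqueness.

**Corollary 1.** *In Thm. 3, let $s=1$, $m'\ge m$, and $\rho=\operatorname{rank}L$. If every set of at most $2\rho+2$ columns of $A$ is independent, then $\operatorname{rank}(A-BPD)\le2\rho$, where $P$ selects $m$ distinct columns of $B$ and $D$ is invertible diagonal.*

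The next statement shows the extent to which these bounds are optimal.

**Proposition 1.** *Let $r$ divide $k$ and put $k'=(1+s/r)k$. For every $m\ge k$ there are $A$ with orthonormal columns and $B$ with $m'=(r+s)\binom mr$ columns with the following properties. Every $k$ columns of $A$ lie in the span of $k'$ columns of $B$, but every $C$ with $s$-sparse columns has*

$$\operatorname{rank}(A-BC)\ge\frac{m}{1+s(r+s)}.$$

Taking $r=1$ shows that Thms. 2 and 3 have no analogue with rank $o(m')$ at $k'=(s+1)k$. Taking $s=1$, with $k$ fixed and $m\to\infty$, shows that the exponent $\theta=\gamma$ is optimal for $\gamma=\frac12,\frac13,\dots$.

Finally, we consider polynomially many random samples. Let $A$ have unit columns, and let $\mathbf y_1,\dots,\mathbf y_N$ be independent copies of $A\mathbf x$. Here $\mathbf x$ has a uniformly random support of size $k$, filled with independent copies of a symmetric random variable $\xi$. Given $B$, $\lambda>0$, and codes $\mathbf x_i'$, set

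$$\widehat{\mathcal L}:=\frac1{Nk}\sum_{i=1}^N\Big(\|\mathbf x'_i\|_0+\frac{|\mathbf y_i-B\mathbf x_i'|_2^2}{\lambda}\Big),\qquad \mathcal L^*:=\mathbb E\min\Big\{1,\frac{\xi^2}\lambda\Big\}.$$

The true dictionary attains $\mathcal L^*$ in expectation by discarding the coefficients with $\xi^2<\lambda$.

**Corollary 2.** *In this model, fix $k<\rho\le m'$ and $0<\beta<1$, and put*

$$\Delta=24\,\frac{5+\log(m'/\rho)}{\log(\rho/k)}+\frac{2\|A\|_2^2\,\rho}{m}+c_0\sqrt{\frac{nm'k\log m'+\log(1/\beta)}N},$$

*where $c_0$ is an absolute constant. With probability at least $1-\beta$, the following holds simultaneously for all $B$, $\lambda>0$, and codes. There is a subspace $U$ with $\dim U\le\rho$ such that the errors $\eta_i:=\min_jd(A_i,U+\mathcal B_{\{j\}})$ satisfy*

$$\frac{\Pr(|\xi|\ge\alpha)}m\sum_{i=1}^m\min\Big\{1,\frac{\alpha^2\eta_i^2}\lambda\Big\}\le\widehat{\mathcal L}-\mathcal L^*+\Delta\tag{2}$$

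*for all $\alpha\ge\sqrt{2\lambda}$. If $B$ has unit columns, then also*

$$\frac1m\sum_{i=1}^m\min_jd(A_i,\mathcal B_{\{j\}})^2\le\frac1m\sum_{i=1}^m\eta_i^2+8\|A\|_2\|B\|_2\sqrt{\rho/m}.\tag{3}$$

Suppose that $\|A\|_2$ is bounded, $m\le m'=O(m)$, $k=o(m)$, and $N/(nm'k\log m')\to\infty$. Then $\rho=m/\log(m/k)$ gives $\Delta\to0$ for fixed $\beta$. Since the left side of (2) is nonnegative, the true dictionary is asymptotically a global minimizer at every penalty $\lambda$. This includes penalties that underestimate the sparsity.

If also $\Pr(\xi^2\ge2\lambda)$ is bounded below, every asymptotic minimizer recovers the columns of $A$ in mean square modulo $U$. By (3), the subspace $U$ can be dropped when $B$ has unit columns and bounded norm.

## III. Proof of Theorem 1

Write $W\sim q$ for a random subset of $[m']$ containing each element independently with probability $q$. We study the signals whose codes are supported in $W$. This is the cell sampling method from data structure lower bounds [12]. We combine it with planting, as in proofs of the spread lemma [13], through the identity

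$$\mathbb E_{W\sim q}\big[\mathbf 1_{T\subseteq W}\,F(W)\big]=q^{|T|}\,\mathbb E_{W\sim q}F(T\cup W).\tag{4}$$

Our first lemma says that a denser random set can achieve, with a few additions, what a sparser one achieves only rarely. It is a version of Talagrand's inequality for two-point spaces [14, Sec. 2.3], written in the infimal convolution form of Maurey [15]. The set $J$ plays the role of a minimum fragment in [16].

**Lemma 1.** *Let $0<p\le1$, $t\ge1$, and $q=p/t$. Let $F$ be a nonincreasing real function on subsets of $[m']$, and put $G(W)=\min_J\{|J|+F(W\cup J)\}$. Then*

$$\mathbb E_{W\sim p}\,t^{G(W)}\cdot\mathbb E_{W\sim q}\,t^{-F(W)}\le1.$$

The second lemma passes from a sum to its terms. It allows arbitrary bounded weights, and its error does not depend on the scale $\lambda$.

**Lemma 2 (Main Lemma).** *Let $\mathbf z,\mathbf z_1,\dots,\mathbf z_k$ be independent with law $\mu$, and let $Y$ be the span of $M$ further independent copies. For every subspace $H$, every $t>1$ and $\lambda\ge0$, and every measurable $w:\mathbb R^n\to[0,\bar w]$,*

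$$\Big(\mathbb E\Big[t^{-d(\mathbf z_1+\dots+\mathbf z_k,H)^2/\lambda}\prod_{i=1}^kw(\mathbf z_i)\Big]\Big)^{1/k}\le\mathbb E\Big[w(\mathbf z)\,t^{-d(\mathbf z,H+Y)^2/\lambda}\Big]+4\bar w\sqrt{\frac kM}.$$

*Proof of Thm. 1.* The claim is trivial if $\delta\ge s$, so we may assume that $\log(\rho/k)>24s$. Set

$$t=\Big(\frac{\rho}{36k}\Big)^{1/(3s)},\qquad p=\frac{\rho}{4m'},\qquad q=\frac pt,\qquad M=\lceil16t^{2s}k\rceil.$$

Then $\log t\ge\log(\rho/k)/(6s)>4$ and $M+sk\le18t^{2s}k$.

*Step 1: a subspace that is hard to improve.* For a subspace $V$, define

$$f_{\mathbf z}(V)=\min\{s,d(\mathbf z,V)^2/\lambda\},\qquad h_V(\mathbf z)=\mathbb E_{W\sim q}\,t^{-f_{\mathbf z}(V+\mathcal B_W)}.$$

The function $h_V$ takes values in $[t^{-s},1]$ and increases with $V$.

Start from $V=\{0\}$. Whenever adding a subspace of dimension at most $M+sk$ raises $\mathbb E_\mu h_V$ by more than $t^{-s}$, add it. This stops after fewer than $t^s$ additions, so the final $V$ has

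$$\dim V\le18t^{3s}k=\rho/2.$$

Put $w=1/h_V$, so that $1\le w\le t^s$. By the stopping rule, every subspace $V'$ of dimension at most $M+sk$ satisfies

$$\mathbb E_\mu[w\,h_{V+V'}]=1+\mathbb E_\mu[w\,(h_{V+V'}-h_V)]\le2.\tag{5}$$

*Step 2: the cost of the sum controls $w$.* With $Y$ as in Lem. 2, define

$$Z(W)=1+\mathbb E_{\mathbf z,Y}\Big[w(\mathbf z)\,t^{-f_{\mathbf z}(V+\mathcal B_W+Y)}\Big].$$

If $|T|\le sk$, then (5) with $V'=\mathcal B_T+Y$ gives $\mathbb E_{W\sim q}Z(T\cup W)\le3$. By Jensen's inequality,

$$\mathbb E_{W\sim q}Z(T\cup W)^{-k}\ge3^{-k}.\tag{6}$$

Let $T=T(\mathbf y)$ be the first set, in a fixed order, that attains $\ell(\mathbf y)$. Let $\mathcal G$ be the event $\ell(\mathbf y)\le sk$, and put $\Gamma=\prod_iw(\mathbf z_i)$. If $T\subseteq W$, then $d(\mathbf y,V+\mathcal B_W)\le d(\mathbf y,\mathcal B_T)$. Since $4t^s\sqrt{k/M}\le1$, Lem. 2 with $H=V+\mathcal B_W$ gives, for each fixed $W$,

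$$\mathbb E_{\mu^k}\Big[\mathbf 1_{\mathcal G}\,\mathbf 1_{T\subseteq W}\,\Gamma\,t^{-d(\mathbf y,\mathcal B_T)^2/\lambda}\Big]\le Z(W)^k.$$

Divide by $Z(W)^k$, average over $W\sim q$, and apply (4) and (6):

$$\mathbb E_{\mu^k}\Big[\mathbf 1_{\mathcal G}\,\Gamma\,q^{|T|}\,t^{-d(\mathbf y,\mathcal B_T)^2/\lambda}\Big]\le3^k.$$

Because $q\le1/t$, the integrand is at least $\mathbf 1_{\mathcal G}\Gamma q^{\ell(\mathbf y)}$. Outside $\mathcal G$ we use $\Gamma q^{sk}\le(tq)^{sk}\le1$. Hence

$$\mathbb E_{\mu^k}\big[\Gamma\,q^{\min\{sk,\ell(\mathbf y)\}}\big]\le3^k+1\le4^k.$$

Call this integrand $\Psi$, and let $\mathcal L=\frac1k\mathbb E_\nu\min\{sk,\ell(\mathbf y)\}$. The entropy inequality $\mathbb E_\nu\log\Psi\le\mathrm{KL}(\nu\|\mu^k)+\log\mathbb E_{\mu^k}\Psi$ yields

$$\mathbb E_\mu\log w\le\mathcal L\log(1/q)+\kappa+\log4.\tag{7}$$

*Step 3: $w$ controls the cost of one feature.* Apply Lem. 1 to $F(W)=f_{\mathbf z}(V+\mathcal B_W)$. The resulting function is

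$$G_{\mathbf z}(W)=\min\{s,\ell(\mathbf z\mid V+\mathcal B_W)\},$$

and the lemma reads $\mathbb E_{W\sim p}\,t^{G_{\mathbf z}(W)}\le w(\mathbf z)$. Thus $\mathbb E_{W\sim p}\mathbb E_\mu[t^{G_{\mathbf z}(W)}/w(\mathbf z)]\le1$.

By Markov's inequality, each of the conditions

$$\mathbb E_\mu\big[t^{G_{\mathbf z}(W)}/w(\mathbf z)\big]\le2,\qquad|W|\le2pm'=\rho/2$$

fails with probability less than $1/2$. Fix $W$ satisfying both and set $U=V+\mathcal B_W$, so that $\dim U\le\rho$. Jensen's inequality and (7) give

$$\log t\cdot\mathbb E_\mu G_{\mathbf z}(W)\le\mathcal L\log t+\mathcal L\log(1/p)+\kappa+\log8.$$

Since $\mathcal L\le s$, the last three terms sum to at most $s\,(4+\kappa+\log(m'/\rho))$. Dividing by $\log t\ge\log(\rho/k)/(6s)$ proves (1). □

## IV. Discussion

These results bound how a misspecified sparse code can mix features. Under the hypotheses of Thm. 2, with $k'/k$ bounded away from 2 from below, the mixing is confined to one shared subspace, up to an error proportional to the noise. The raw columns of two equally good dictionaries may look unrelated, as in Sec. I. This suggests comparing learned dictionaries after removing a low-rank component.

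Several limitations remain. The error $\delta$ decays only logarithmically, so Thm. 1 is an asymptotic statement, and we give no efficient method for finding $U$. Thms. 2 and 3 use all supports of size $k$. For $s\ge2$, the exponent $\theta$ exceeds the lower bound $\gamma/s$ that Prop. 1 gives at $\gamma=s/r$, $r\ge2$.

The dimension of $U$ in Thm. 1 must in general grow polynomially with $m'$. To see this, let $k$ be even, let $\mu$ be uniform on a basis of $\mathbb R^n$, and let $B$ list all $n(n+1)/2$ sums of two basis vectors. For $\lambda=0$ and $s=1$ we have $\ell(\mathbf y)\le k/2$, while the left side of (1) is at least $1-\dim U/n$. A small $\delta$ therefore requires $\dim U=\Omega(\sqrt{m'})$. We do not know whether dimension about $\sqrt{km'}$ always suffices.

## Appendix A: Combinatorial Matrix Analysis

We prove Lems. 1 and 2, followed by two lemmas needed for Thm. 3.

*Proof of Lem. 1.* Monotonicity of $F$ gives

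$$G(W)\le F(W')+|W'\setminus W|\quad\text{for all }W,W'.\tag{8}$$

We prove the inequality for every pair $F,G$ satisfying (8), by induction on $m'$. The case $m'=0$ is immediate.

For $a\in\{0,1\}$, let $g_a$ be the mean of $t^G$ under $W\sim p$, given that the indicator of the last element equals $a$. Define $u_a$ likewise for $t^{-F}$ under $W\sim q$. By induction, $g_0u_0$, $g_1u_1$, and $g_1u_0$ are at most $1$, and $b:=g_0u_1\le t$. Therefore

$$\big(pg_1+(1-p)g_0\big)\big(qu_1+(1-q)u_0\big)-1\le p(1-q)(g_1u_0-1)+(1-p)q(b-1).$$

If $b\le1$, the right side is nonpositive. If $b>1$, then $g_1u_0\,b=(g_0u_0)(g_1u_1)\le1$, so $g_1u_0-1\le-(b-1)/t$. The right side is then at most $(b-1)q(q-p)\le0$. □

*Proof of Lem. 2.* The case $\lambda=0$ follows by dominated convergence, so let $\lambda>0$. We use characteristic functions, as in Littlewood–Offord theory [17].

Put $\mathbf v(\mathbf z)=\sqrt{2\log t/\lambda}\;\Pi_{H^\perp}\mathbf z$. For a standard Gaussian $\mathbf g\in\mathbb R^n$, we have $\mathbb E_{\mathbf g}e^{\mathrm i\langle\mathbf g,\mathbf v(\mathbf z)\rangle}=t^{-d(\mathbf z,H)^2/\lambda}$. Since $\mathbf v$ is linear, the expectation on the left of the lemma equals $\mathbb E_{\mathbf g}\phi(\mathbf g)^k$, where

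$$\phi(\mathbf g)=\mathbb E_{\mathbf z}\big[w(\mathbf z)e^{\mathrm i\langle\mathbf g,\mathbf v(\mathbf z)\rangle}\big].$$

It therefore suffices to bound $\|\phi\|_{L^k}$, the norm being taken over $\mathbf g$.

Let $\mathbf z_1',\dots,\mathbf z'_M$ be the copies spanning $Y$. Put $\mathbf v_j=\mathbf v(\mathbf z_j')$ and $X_j=w(\mathbf z_j')e^{\mathrm i\langle\mathbf g,\mathbf v_j\rangle}$. Minkowski's inequality gives

$$\|\phi\|_{L^k}\le\mathbb E_{\mathbf z'}\Big\|\frac1M\sum_{j=1}^MX_j\Big\|_{L^k}.\tag{9}$$

Fix the $\mathbf z_j'$, and let $\bar X_j$ be the conditional mean of $X_j$ given $\langle\mathbf g,\mathbf v_1\rangle,\dots,\langle\mathbf g,\mathbf v_{j-1}\rangle$. Decomposing $\mathbf v_j$ along the span of its predecessors and its orthogonal complement shows that

$$|\bar X_j|=w(\mathbf z_j')\,t^{-d(\mathbf z_j',\,H+\operatorname{Span}\{\mathbf z'_1,\dots,\mathbf z'_{j-1}\})^2/\lambda}.$$

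Enlarging the span can only increase this quantity. Hence $\mathbb E_{\mathbf z'}|\bar X_j|\le\mathbb E[w(\mathbf z)t^{-d(\mathbf z,H+Y)^2/\lambda}]$ for every $j$.

The real and imaginary parts of $\sum_j(X_j-\bar X_j)$ are martingales. Their increments lie conditionally in intervals of length $2\bar w$. By the Azuma–Hoeffding inequality, each exceeds $u$ in absolute value with probability at most $2e^{-u^2/(2M\bar w^2)}$. Integrating this tail bounds each $L^k$ norm by $2\bar w\sqrt{kM}$. Substitution into (9) completes the proof. □

For the next lemma, assume the hypotheses of Thm. 3. Let $i\in R\subseteq[m]$. We say that $T\subseteq[m']$ *resolves $i$ in $R$* if

$$A_i\in\mathcal A_{R\setminus\{i\}}+\mathcal B_{T\cup\{j\}}\quad\text{for some }j\in[m'].$$

This property persists when $T$ or $R$ is enlarged.

**Lemma 3.** *Let $0<q\le1$ and $Q=q^{-\gamma}$. If $\dim\mathcal A_R\ge k$, there is a union $K$ of at most $2Q\log(|R|/k)+2$ sets of size $\gamma k$ such that*

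$$\Pr_{W\sim q}(K\cup W\text{ resolves }i\text{ in }R)\ge\frac1{2Q}\quad\text{for all }i\in R.\tag{10}$$

*Proof.* Let $S$ index $k$ independent columns, and choose $T'$ of size $k'$ with $\mathcal A_S\subseteq\mathcal B_{T'}$. Extend these columns to a basis of $\mathcal B_{T'}$ using a set $T(S)$ of at most $\gamma k$ columns of $B$.

For $i\in S$, the space $\mathcal A_{S\setminus\{i\}}+\mathcal B_{T(S)}$ is a hyperplane in $\mathcal B_{T'}$. Some column indexed by $T'$ lies outside it and, together with it, spans $\mathcal B_{T'}$. So $T(S)$ resolves every $i\in S$ in $S$. Enlarge $T(S)$ to have exactly $\gamma k$ elements.

Now let $R_0\subseteq R$ index a basis of $\mathcal A_R$. Elements of $R\setminus R_0$ are resolved by every set. Starting from $K=\emptyset$, let $R'\subseteq R_0$ be the set of elements violating (10), and suppose that $|R'|>k$.

Let $\varphi(W)$ be the fraction of $R'$ that $W$ resolves in $R$. A uniformly random $k$-subset $S\subseteq R'$ satisfies $\Pr_S(T(S)\subseteq W)\le\varphi(W)^k$. By (4),

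$$q^{\gamma k}\,\mathbb E_S\,\mathbb E_{W\sim q}\,\varphi(T(S)\cup W)^{-k}\le1.$$

By Jensen's inequality, some $S$ has $\mathbb E_W\varphi(T(S)\cup W)\ge1/Q$. Adding this $T(S)$ to $K$ establishes (10) for at least a fraction $1/(2Q)$ of $R'$.

After at most $\lceil2Q\log(|R|/k)\rceil$ repetitions, at most $k$ violators remain. They lie in a $k$-subset $S\subseteq R_0$, and adding $T(S)$ finishes the construction. □

**Lemma 4.** *Let $X$ be a nonempty finite set, and let $\mathcal R\subseteq X^N$ have density at least $e^{-N}$. There is a set $R^*\subseteq X$ with $|R^*|\le12N$ such that at least $|X|/20$ elements of $X$ each occur in a sequence of $\mathcal R$ whose other entries all lie in $R^*$.*

*Proof.* Consider $N\times12$ arrays with entries in $X$. A *transversal* is a choice of one cell per row whose entries form a sequence in $\mathcal R$. A cell is *active* if it lies on a transversal. Let $Z$ be the number of transversals. Its mean $\bar Z$ over uniformly random arrays is at least $(12/e)^N$.

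Generate an array as follows. Plant a uniform member of $\mathcal R$ in uniformly chosen cells, one per row, and fill the other cells independently and uniformly. This law has density $Z/\bar Z$ relative to the uniform law, so $Z\ge\bar Z/2$ with probability at least $1/2$.

If $a$ cells are active, then $Z\le(a/N)^N$ by the inequality of arithmetic and geometric means. Hence $a\ge6N/e>2.2N$ with probability at least $1/2$. In expectation, at least $0.6N$ of the $11N$ unplanted cells are therefore active.

By averaging, we can fix the planted sequence and its position, one unplanted cell, and the entries of all other cells, so that this cell is active for at least $|X|/20$ of its possible entries. Let $R^*$ consist of the fixed entries. □

## Appendix B: Proofs of Thms. 2 & 3, Prop. 1, and Cors. 1 & 2

*Proof of Thm. 2.* Put $\rho=e^{2/c}k^cm'^{\,1-c}$ and $\lambda=4\varepsilon^2/\tau$. If $\rho\ge m'$, take $C=0$ and let $L$ be the projection of $A$ onto the range of $B$. Otherwise $k<\rho<m'$. Writing $x=\log(m'/k)$, the error in Thm. 1 with $s+1$ in place of $s$ and $\kappa=0$ satisfies

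$$\delta\le6(s+1)^2\,\frac{4+cx}{2/c+x/2}=\frac\tau4.$$

Given a nonempty $X\subseteq[m]$, let $\mu$ be the law of $\pm A_i$ with a uniform sign and uniform $i\in X$. A sum of $k$ independent copies is $\mathbf y=A\mathbf x$, where $\mathbf x$ is $k$-sparse and $\mathbb E|\mathbf x|_2^2=k$. Hence $\mathbb E\,\ell(\mathbf y)\le k'+\tau k/4$. Thm. 1 gives a subspace $U$ of dimension at most $\rho$ with

$$\frac1{|X|}\sum_{i\in X}\min\{s+1,\ell(A_i\mid U)\}\le s+1-\frac\tau2.$$

So at least a fraction $\tau/(2s+2)$ of $X$ has $\ell(A_i\mid U)<s+1$. Each such column lies within $\sqrt{(s+1)\lambda}$ of $U+\mathcal B_J$ for some $|J|\le s$.

Start with $X=[m]$, remove these indices, and repeat. After $O_{s,\tau}(\log(em/k))$ rounds at most $k$ remain. The sum of the subspaces $U$ and the span of the remaining columns then contains the columns of a suitable $L$. □

*Proof of Thm. 3.* Define $q$ by $q^{1+\gamma-\gamma/s}=k/m'$, and set

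$$Q=q^{-\gamma}=(m'/k)^\theta,\qquad t=(8Q)^{1/s},\qquad p=tq,\qquad\Lambda=\log(em'/k).$$

Then $pm'=8^{1/s}kQ\le8kQ$ and $\log Q\le\Lambda$. If $m'\le8kQ$ or $\operatorname{rank}A<k$, take $L=A$. Otherwise $p<1$, and we may fix a set $S_0$ indexing $k$ independent columns of $A$.

Let $N=k\lceil c_sQ\Lambda^2\rceil$, where $c_s$ depends only on $s$ and is large enough that

$$\big(2Q\log(1+N/k)+2\big)\,(sk\Lambda+1)\le N.\tag{11}$$

Fix a nonempty $X\subseteq[m]$. For each sequence in $X^N$, apply Lem. 3 to the union $R$ of its entries with $S_0$. Since $\log\binom{m'}{\gamma k}\le sk\Lambda$, inequality (11) shows that at most $e^N$ sets $K$ can arise, each with $|K|\le N$. One set $K$ therefore serves a family $\mathcal R\subseteq X^N$ of density at least $e^{-N}$.

Take $R^*$ from Lem. 4 and put $V=\mathcal A_{R^*\cup S_0}+\mathcal B_K$, so that $\dim V\le14N$. By (10), there is a set $X'\subseteq X$ with $|X'|\ge|X|/20$ such that, for each $i\in X'$, the event

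$$A_i\in V+\mathcal B_{W\cup\{j\}}\quad\text{for some }j$$

has probability at least $1/(2Q)$ under $W\sim q$.

Let $F_i(W)$ be $0$ on this event and $s$ off it, and let $G_i$ be the corresponding function in Lem. 1. Then $\mathbb E_{W\sim p}t^{G_i(W)}\le2Q$, so $\Pr_{W\sim p}(G_i(W)\ge s)\le1/4$. When $G_i(W)<s$, the column $A_i$ lies in $V+\mathcal B_W+\mathcal B_J$ for some $|J|\le s$.

By Markov's inequality, some $W$ with $|W|\le2pm'\le16kQ$ achieves this for at least half of $X'$. Thus, modulo a subspace of dimension $O(N)$, at least $|X|/40$ of the columns indexed by $X$ are $s$-sparse in $B$. Iterating $O(\log(em/k))$ times, as in the preceding proof, gives the result. □

*Proof of Prop. 1.* Work in $\mathbb R^m\oplus\bigoplus_RF_R$, where $R$ ranges over the $r$-subsets of $[m]$ and $\dim F_R=s$. Let the columns of $A$ be the standard basis of $\mathbb R^m$. For each $R$, give $B$ a block of $r+s$ columns forming a generic basis of $\mathcal A_R\oplus F_R$. Any $s$ columns of this block have independent components in $F_R$. Splitting a $k$-set into $r$-sets proves the first claim.

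Let $L=A-BC$ have rank $\rho$. The column $L_i$ has a nonzero component in $F_R$ exactly when $C_i$ uses block $R$. Choose $\rho$ columns spanning the range of $L$. They involve at most $s\rho$ blocks, so every column of $C$ uses only those blocks. Hence $m=\operatorname{rank}A\le\rho+s\rho(r+s)$. □

*Proof of Cor. 1.* Write $A_i=c_iB_{\pi(i)}+L_i$. Among the indices with $c_i\ne0$, choose one representative for each value of $\pi$. Every nonrepresentative $i\in[m]$ gives a 2-sparse vector that $A$ maps into the range of $L$. This vector is $\mathbf e_i$ if $c_i=0$, and otherwise $\mathbf e_i-(c_i/c_{i'})\mathbf e_{i'}$, where $i'$ is the representative with $\pi(i')=\pi(i)$.

These vectors are independent. If there were $\rho+1$ of them, a nonzero $(2\rho+2)$-sparse combination would lie in the kernel of $A$. So there are at most $\rho$ nonrepresentatives. Assign them distinct unused columns of $B$, with scale 1. This changes at most $\rho$ columns of $L$. □

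*Proof of Cor. 2.* We first pass from samples to expectations. Let $g$ denote the Gram determinant. The inequality $\min\{2k,\ell(\mathbf y)\}\le u$ holds exactly when $u\ge2k$, or some $J$ with $|J|\le2k$ satisfies

$$g(B_J)>0\quad\text{and}\quad g(B_J,\mathbf y)\le\lambda(u-|J|)\,g(B_J).$$

This involves at most $2(m'+1)^{2k}+1$ polynomials of degree at most $4k+1$ in the $nm'+1$ parameters $(B,\lambda)$.

We use two published facts.

1. A class defined by a Boolean formula in $a$ polynomial inequalities, of degree at most $b$ in $v$ parameters, has VC dimension $O(v\log(2ab))$ [18, Thm. 2.2].
2. For a class of $[0,1]$-valued functions whose subgraphs have VC dimension $v'$, with probability at least $1-\beta$ all empirical means are within $O(\sqrt{(v'+\log(1/\beta))/N})$ of their expectations [19].

Here $v'=O(nm'k\log m')$. So with probability at least $1-\beta$, for all $B$, $\lambda$, and codes, $\frac1k\mathbb E\min\{2k,\ell(\mathbf y)\}$ exceeds $\widehat{\mathcal L}$ by at most the last term of $\Delta$.

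List the support of $\mathbf x$ in random order. The $k$ terms of $A\mathbf x$ then each have the law of $\xi A_i$ with $i$ uniform. Their relative entropy from the product law is at most $\log\frac{m^k}{m(m-1)\cdots(m-k+1)}\le k$. Apply Thm. 1 with $s=2$ and $\kappa=1$ to obtain $U$.

Put $h_i=|\Pi_UA_i|_2^2$, so that $\sum_ih_i\le\|A\|_2^2\rho$. For $\alpha^2\ge2\lambda$,

$$\begin{aligned}\min\{2,\ell(\xi A_i\mid U)\}&=\min\Big\{2,\ \frac{\xi^2(1-h_i)}\lambda,\ 1+\frac{\xi^2\eta_i^2}\lambda\Big\}\\&\ge\min\Big\{1,\frac{\xi^2}\lambda\Big\}+\mathbf 1_{|\xi|\ge\alpha}\min\Big\{1,\frac{\alpha^2\eta_i^2}\lambda\Big\}-2h_i.\end{aligned}$$

Averaging over $\xi$ and $i$ proves (2).

For (3), set $\sigma=\|A\|_2\|B\|_2\sqrt{\rho/m}$. We may assume that $\sigma\le1/2$. At most $\|B\|_2^2\rho/\sigma$ columns have $|\Pi_UB_j|_2^2>\sigma$. Adjoin them to $U$ to form $U'$, so that $\frac1m\sum_i|\Pi_{U'}A_i|_2^2\le2\sigma$.

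Let $j$ attain $\eta_i$. If $B_j$ was adjoined, then

$$d(A_i,\mathcal B_{\{j\}})^2\le1\le\eta_i^2+|\Pi_{U'}A_i|_2^2.$$

Otherwise, the scalar $b$ minimizing $|\Pi_{U^\perp}(A_i-bB_j)|_2$ has $b^2\le2$, and

$$|A_i-bB_j|_2^2\le\eta_i^2+2|\Pi_{U'}A_i|_2^2+4\sigma.$$

Averaging over $i$ gives (3). □
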